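# An Asplund-type theorem for convex set-valued maps in the Hausdorff-type distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Fréchet differentiability of cone-convex set-valued maps with respect to Ha's Hausdorff-type distance. The maps are locally bounded, are defined on an open convex subset of a nonzero Banach space $X$, and have nonempty compact values in an $m$-dimensional space ordered by a pointed closed convex cone. Put $s=(m+1)/2$. If $m\le 3$ and the modulus of asymptotic uniform smoothness of $X$ is $o(t^s)$, every such map is differentiable on a dense $G_\delta$ set. If some sequence of norm-one functionals is $s$-summable at every point of $X$, or if $m\ge4$, one such map is Lipschitz and nowhere differentiable. This settles the question for $\ell_p$ and $L_p[0,1]$ ($1\le p<\infty$), for $c_0$ and for Hilbert spaces, including the critical exponents. On an infinite-dimensional Hilbert space, generic differentiability holds exactly when $m\le2$. For $m=2$, it holds on $L_p[0,1]$ exactly when $p>3/2$.

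**Key Words:** Convex set-valued map, Hausdorff-type distance, Fréchet derivative, Asplund space, set optimization

**Mathematics subject classifications (MSC 2020):** 49J53, 49J50, 46G05, 90C29

## 1 Introduction

In the set approach to set optimization, the values of an objective map $F$ are compared as whole sets. A derivative suited to this approach should describe the change of the whole set $F(x)$. Ha [7] introduced a Hausdorff-type distance $d_K$ relative to the ordering cone $K$ and used it to define a directional derivative of maps between Banach spaces. She extended several properties of scalar convex functions to this setting, assuming that the derivative exists. For scalar functions, existence is provided by Asplund's theorem: if $X$ is reflexive or has a separable dual, every continuous convex function on $X$ is Fréchet differentiable on a dense $G_\delta$ set [1, 15]. We ask whether this theorem survives for convex set-valued maps.

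Other derivatives have been built from residuation [8], supporting points [10] and generalized Steiner points [2]. A Rademacher-type theorem for graphical derivatives can be found in [6]. We use the embedding of convex sets into a normed space, which goes back to Rådström [16] and was applied to differentiation by Banks and Jacobs [3] and by Kuroiwa [12]. This embedding is isometric for $d_K$ and turns $F$ into a convex operator with values in a space of continuous functions. Generic differentiability of convex operators is known under additional assumptions on the ordered range space, see [5]. It fails for spaces of continuous functions, as the operator $x\mapsto|x-\cdot|$ from $(0,1)$ to $C[0,1]$ shows.

It turns out that the answer depends jointly on the number $m$ of objectives and on the geometry of $X$. For locally bounded $K$-convex maps with nonempty compact values, and for every pointed closed convex cone $K$, we obtain the following classification. Here $1\le p<\infty$.

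| Space $X$ | All such maps are generically Fréchet differentiable if and only if |
|---|---|
| infinite-dimensional Hilbert space | $m\le2$ |
| $L_p[0,1]$ | $m<2\min\{p,2\}-1$ |
| $\ell_p$ | $m\le3$ and $m<2p-1$ |
| $c_0$ | $m\le3$ |

In every remaining case there is a Lipschitz map with convex graph and no point of Fréchet differentiability. Thus the set-valued form of Asplund's theorem fails on some uniformly smooth spaces already for two objectives. For three objectives it separates $\ell_p$ from $L_p$ when $p>2$. The table follows from one sufficient and two necessary conditions on $X$. We do not claim that these conditions decide every Banach space.

Two classical ideas enter the proofs. The behaviour of $F$ along a single line is governed by the Morse–Sard theorem and Whitney's counterexample to it [4, 18]. A related link between convex surfaces and d.c. functions was developed by Pavlica and Zajíček [14]. The comparison of asymptotic smoothness with the growth of a function comes from the differentiability theory of Lipschitz maps [11, 13], where the dimension of the range also matters. Our main construction is that of a convex function on $\ell_s$ (Lemmas 5.2 and 5.3) which produces counterexamples at the critical exponent itself.

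Section 2 collects the tools, and Section 3 describes the derivative. Sections 4 and 5 prove the sufficient and the necessary conditions. Section 6 treats the classical spaces, multipliers and minimizers.

## 2 Notation and auxiliary results

Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B_X$. Let $Y$ be a normed space of finite dimension $m\ge1$, and let $K\subset Y$ be a pointed closed convex cone; $K=\{0\}$ is allowed. The dual cone $K^*$ then has nonempty interior. We write
$$s:=\frac{m+1}{2},\qquad S:=\{u\in K^*\mid \|u\|=1\},\qquad a_+:=\max\{a,0\}.$$

Let $\Delta_{-K}(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$. The distance of [7] is given by
$$h_K(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b),\qquad d_K(A,B):=\max\{h_K(A,B),h_K(B,A)\}.$$
Put $\sigma_A(u):=\inf_{a\in A}\langle u,a\rangle$.

**Lemma 2.1.** *For nonempty compact sets $A,B\subset Y$, the number $d_K(A,B)$ is the Hausdorff distance between $A+K$ and $B+K$. If these two sets are convex, then*
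$$d_K(A,B)=\max_{u\in S}|\sigma_A(u)-\sigma_B(u)|.$$

*Proof.* We have $\Delta_{-K}(a-b)_+=\operatorname{dist}(b,a+K)$, and $d_K\ge0$ by [7, Prop. 3.2]. This gives the first assertion. If $A+K$ is convex, separation yields $\operatorname{dist}(b,A+K)=\max_{u\in S}(\sigma_A(u)-\langle u,b\rangle)_+$. Take the supremum over $b\in B$ and then interchange $A$ and $B$. □

Changing the norm of $Y$ therefore changes $d_K$ only by bounded factors. We assume from now on that $Y$ is Euclidean.

The *modulus of asymptotic uniform smoothness* of $X$ (see [11]) is
$$\bar\rho_X(t):=\sup_{\|x\|=1}\ \inf_Z\ \sup_{z\in B_Z}\big(\|x+tz\|-1\big),$$
where $Z$ runs over the closed subspaces of finite codimension.

We also need two known facts.

**Lemma 2.2.** *If $W\subset\mathbb R^2$ and $\varphi:W\to\mathbb R$ satisfies $|\varphi(w)-\varphi(w')|\le C|w-w'|^2$ for all $w,w'\in W$, then $\varphi(W)$ is Lebesgue null.*

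*Proof.* We may assume that $W$ is bounded and then, extending $\varphi$ by continuity, that it is compact. By Whitney's extension theorem [17, Ch. VI], $\varphi$ extends to a $C^{1,1}$ function on $\mathbb R^2$ whose gradient vanishes on $W$. The critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set [4]. □

**Lemma 2.3** (weighted Hardy inequality, [9, Ch. IX]). *For $a_1,\dots,a_n>0$ and real $\xi_1,\dots,\xi_n$,*
$$\sum_{k}a_k\left(\frac{\sum_{i\ge k}a_i\xi_i}{\sum_{i\ge k}a_i}\right)^2\le4\sum_k a_k\xi_k^2.$$

## 3 A Fréchet derivative

Let $\Omega\subset X$ be nonempty, open and convex. We call $F:\Omega\rightrightarrows Y$ *admissible* if it is locally bounded, has nonempty compact values and is $K$-convex, that is,
$$\theta F(x)+(1-\theta)F(x')\subset F(\theta x+(1-\theta)x')+K\qquad(x,x'\in\Omega,\ 0\le\theta\le1).$$
For such a map the sets $F(x)+K$ are convex. Put $\sigma(x,u):=\sigma_{F(x)}(u)$. The functions $\sigma(\cdot,u)$, $u\in S$, are convex and locally uniformly bounded. Hence they are locally Lipschitz, uniformly in $u$.

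**Definition 3.1.** An admissible map $F$ is *Fréchet differentiable* at $x$ if the map $x'\mapsto\sigma(x',\cdot)\in C(S)$ is Fréchet differentiable at $x$.

This property can be expressed in terms of $d_K$ alone. For $x\pm h\in\Omega$, let
$$R(x,h):=d_K\big(F(x+h)+F(x-h),\,2F(x)\big).$$
Lemma 2.1 gives
$$R(x,h)=\max_{u\in S}\big[\sigma(x+h,u)+\sigma(x-h,u)-2\sigma(x,u)\big].\tag{1}$$
Thus $R(x,\cdot)$ is convex and vanishes at $0$, so $R(x,th)/t$ is nondecreasing in $t>0$. The function
$$\eta(x):=\lim_{t\downarrow0}\frac1t\sup_{h\in B_X}R(x,th)$$
is locally an infimum of continuous functions, and is therefore upper semicontinuous.

**Proposition 3.1.** *An admissible map $F$ is Fréchet differentiable at $x$ if and only if $\eta(x)=0$.*

*Proof.* Necessity follows from (1). Conversely, choose $p_u\in\partial\sigma(\cdot,u)(x)$ for each $u\in S$. The subgradient inequalities at $x\pm h$ give
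$$0\le\sigma(x+h,u)-\sigma(x,u)-\langle p_u,h\rangle\le R(x,h).\tag{2}$$
If $\eta(x)=0$, the function $u\mapsto\langle p_u,h\rangle$ is a uniform limit of difference quotients and so belongs to $C(S)$. It depends linearly and boundedly on $h$. By (2), it is the derivative. □

**Remark 3.1.** Ha's derivative $DF(x,h)$ is a $d_K$-limit of the algebraic quotients $A_t=(F(x+th)-F(x))/t$. If it exists, then
$$\sigma_{A_t}(u)=\frac1t\Big(\sigma(x+th,u)-\max_{y\in F(x)}\langle u,y\rangle\Big)$$
stays bounded as $t\downarrow0$. For admissible $F$, every $u\in K^*$ is then constant on $F(x)$, so $F(x)$ is a singleton. In that case $\sigma_{A_t}$ is exactly the difference quotient of Definition 3.1. The embedding thus keeps Ha's distance and her quotients at singleton values, while allowing arbitrary values $F(x)$.

**Definition 3.2.** The space $X$ has the *Asplund property for $(Y,K)$* if every admissible map $F:\Omega\rightrightarrows Y$ is Fréchet differentiable on a dense $G_\delta$ subset of $\Omega$.

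## 4 A sufficient condition for generic differentiability

In this section $F$ is admissible. We first show that one scalar convex function controls $R$. This is where the exponent $s$ arises.

**Lemma 4.1.** *Let $U\subset\Omega$ be convex and let $F(U)$ be bounded. There are a bounded convex function $\Phi:U\to[0,\infty)$ and a constant $c>0$ such that*
$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\ge c\,R(x,h)^s\qquad(x\pm h\in U).$$

*Proof.* Let $F(U)\subset bB_Y$, and put
$$D(x,w):=\operatorname{dist}(w,F(x)+K)^2,\qquad \Phi(x):=\int_{|w|\le2b+3}D(x,w)\,dw.$$
Each $D(\cdot,w)$ is convex, so $\Phi$ is convex. It is clearly bounded.

Let $u\in S$ attain the maximum $R:=R(x,h)\le4b$ in (1), and choose $y\in F(x)$ with $\langle u,y\rangle=\sigma(x,u)$. Consider the cylinder of points
$$w=y-\lambda u+v,\qquad 1\le\lambda\le2,\quad v\perp u,\quad |v|^2\le R/2.$$
It lies in the domain of integration, and on it $D(x,w)\le\lambda^2+|v|^2$. From $|y'-w|^2\ge2\lambda\langle u,y'-w\rangle-\lambda^2$ we also get
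$$D(x\pm h,w)\ge\lambda^2+2\lambda\big(\sigma(x\pm h,u)-\sigma(x,u)\big).$$
Hence the second difference of $D(\cdot,w)$ is at least $2\lambda R-2|v|^2\ge R$ on the cylinder, and it is nonnegative elsewhere. The cylinder has volume $cR^{(m-1)/2}$. □

Next we consider a fixed direction.

**Lemma 4.2.** *If $m\le3$ and $e\in X$, then*
$$G_e:=\{x\in\Omega\mid R(x,te)=o(t)\text{ as }t\downarrow0\}$$
*is a dense $G_\delta$ subset of $\Omega$.*

*Proof.* The set is a $G_\delta$, being the zero set of a nonnegative upper semicontinuous function. We show that it contains almost every point of $\Omega$ on each line parallel to $e$. Parametrize such a line by $\tau\mapsto x_0+\tau e$, and write $F(\tau)$ and $\sigma(\tau,u)$ accordingly.

If $\tau$ is exceptional, Dini's theorem and (1) give $u\in K^*\setminus\{0\}$ for which $\sigma(\cdot,u)$ is not differentiable at $\tau$. Rescale $u$ so that one of its coordinates, say $u_i$, equals $\pm1$. Then choose rationals $a<b$ in the subdifferential of $\sigma(\cdot,u)$ at $\tau$. It suffices to treat the set $T$ of exceptional $\tau$ for which $i$, the sign, $a$ and $b$ are fixed.

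For $\tau\in T$ choose $y\in F(\tau)$ with $\langle u,y\rangle=\sigma(\tau,u)$. Let $w\in\mathbb R^{m-1}$ be $u-y$ with its $i$-th coordinate deleted. If $\tau<\tau'$ belong to $T$, then
$$\begin{aligned}(b-a)(\tau'-\tau)&\le\sigma(\tau',u)-\sigma(\tau,u)+\sigma(\tau,u')-\sigma(\tau',u')\\&\le\langle u-u',y'-y\rangle\le\tfrac14|w-w'|^2,\end{aligned}$$
where the last step uses $u_i=u_i'$. Thus $\tau$ is a function of $w$ to which Lemma 2.2 applies, and $T$ is null. □

**Theorem 4.1.** *Suppose that $m\le3$ and*
$$\liminf_{t\downarrow0}\frac{\bar\rho_X(t)}{t^{s}}=0.$$
*Then $X$ has the Asplund property for $(Y,K)$.*

*Proof.* By Proposition 3.1 and Baire's theorem, it suffices to show that each relatively closed set $\{\eta\ge\varepsilon\}$, $\varepsilon>0$, has empty interior. Suppose not. After a translation, a dilation and a change of $\varepsilon$, we may assume that $3B_X\subset\Omega$, that $\eta\ge\varepsilon$ on $3B_X$, and that $F$ is bounded and $d_K$-Lipschitz there.

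We claim that every closed subspace $Z$ of finite codimension satisfies
$$\sup_{z\in B_Z}R(x,tz)\ge\frac{\varepsilon t}{3}\qquad(\|x\|\le2,\ 0<t<1).\tag{3}$$
Choose $e_1,\dots,e_N\in2B_X$ whose images in $X/Z$ have a convex hull containing the unit ball of $X/Z$. Every $h\in B_X$ is then the sum of a convex combination of the $e_i$ and an element of $3B_Z$. For small $t$, convexity gives
$$R(x,th)\le\tfrac12\max_iR(x,2te_i)+\tfrac12\sup_{z\in B_Z}R(x,6tz).$$
If $x\in\bigcap_iG_{e_i}$ and $\|x\|<2$, division by $t$ yields
$$\lim_{t\downarrow0}\frac1t\sup_{z\in B_Z}R(x,tz)\ge\frac\varepsilon3 .$$
By monotonicity, (3) holds at these points. They are dense in $2B_X$ by Lemma 4.2, so (3) follows by continuity.

Fix $t\in(0,1)$ and $\theta\in(\bar\rho_X(t),1)$, and put $\nu(x):=\max\{1,\|x\|\}$. For every $x$ there is a closed subspace $Z$ of finite codimension with
$$\nu(x+tz)\le\nu(x)+\theta\qquad(z\in B_Z).\tag{4}$$
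Indeed, write $x=\|x\|\hat x$ with $\|\hat x\|=1$, and take $Z$ such that $\|\pm\hat x+tz\|\le1+\theta$ for $z\in B_Z$. If $\|x\|\ge1$, use the triangle inequality. If $\|x\|<1$, use that $x$ is a convex combination of $\pm\hat x$.

Let $\Phi$ be given by Lemma 4.1 for $U=3B_X$, and start from $x_0=0$. Given $x_k\in2B_X$, choose $Z$ by (4) and then, by (3), a vector $z\in B_Z$ with $R(x_k,tz)\ge\varepsilon t/4$. For one choice of sign, $x_{k+1}:=x_k\pm tz$ satisfies
$$\Phi(x_{k+1})\ge\Phi(x_k)+\frac c2\Big(\frac{\varepsilon t}{4}\Big)^s,\qquad \nu(x_{k+1})\le\nu(x_k)+\theta.$$
We can take at least $\lfloor1/\theta\rfloor\ge1/(2\theta)$ steps. Since $\Phi$ is bounded, $\theta\ge c't^s$ with $c'>0$ independent of $t$ and $\theta$. Hence $\bar\rho_X(t)\ge c't^s$ on $(0,1)$, a contradiction. □

## 5 Necessary conditions for generic differentiability

We first describe how to attach prescribed convex functions to prescribed weights.

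**Lemma 5.1.** *Let $U$ be an open convex subset of a Banach space. Consider a family of points $z^\alpha\in U$, a bounded family of points $w_\alpha\in\mathbb R^{m-1}$, and a family of convex functions $\beta_\alpha:U\to\mathbb R$ that is uniformly bounded and uniformly Lipschitz. Assume that*
$$\beta_{\gamma}(z^\alpha)\le\beta_\alpha(z^\alpha)+|w_\gamma-w_\alpha|^2\qquad\text{for all }\alpha,\gamma.\tag{5}$$
*Then there are a bounded admissible map $F:U\rightrightarrows Y$, Lipschitz in the Hausdorff distance and with convex graph, and a bounded family $u_\alpha\in K^*\setminus\{0\}$ such that*
$$\sigma(z,u_\alpha)\ge\beta_\alpha(z)-|w_\alpha|^2\quad(z\in U),\qquad\text{with equality at }z=z^\alpha.\tag{6}$$

*Proof.* Let $|w_\alpha|\le b$ for all $\alpha$. Choose a basis of $Y^*$ consisting of $m-1$ sufficiently short vectors and a nonzero interior point of $K^*$. In the resulting coordinates $Y=\mathbb R^{m-1}\times\mathbb R$, all the vectors $u_\alpha:=(-2w_\alpha,1)$ lie in $K^*$. Define
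$$G(z,v):=\sup_\gamma\big\{\beta_\gamma(z)+2\langle w_\gamma,v\rangle-|w_\gamma|^2\big\}\qquad(z\in U,\ |v|\le b).$$
This function is convex, bounded and Lipschitz. For a constant $H>\sup G$, put
$$F(z):=\{(v,\zeta)\mid |v|\le b,\ G(z,v)\le\zeta\le H\}.$$
The values are nonempty and compact, and the graph is convex. If $(v,\zeta)\in F(z)$, then $(v,\max\{\zeta,G(z',v)\})\in F(z')$, so $F$ is Lipschitz.

The inequality in (6) follows from the definition of $G$. By (5) we have $G(z^\alpha,w_\alpha)=\beta_\alpha(z^\alpha)+|w_\alpha|^2$, so the point $(w_\alpha,G(z^\alpha,w_\alpha))$ gives equality. □

We will apply this lemma to a dense sequence in $\ell_s$, giving each point a kink in a new coordinate direction. By (5), each earlier kink excludes a ball of possible choices of $w_\alpha$. The task is to keep the total volume of these balls bounded.

Let $c_{00}$ be the space of finitely supported sequences, and let $P_kz:=(z_1,\dots,z_{k-1},0,\dots)$. The volume will be controlled by a convex function $\phi$ for which the sums
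$$\sum_k\big(|z_k|-\phi(z)+\phi(P_kz)\big)_+^{s-1}$$
are bounded. The natural candidate $\|z\|_s^s$ fails: for $s=2$, the truncations of $z_k=1/(2k)$ give a logarithmic divergence. We therefore add a correction.

Let $s>1$ and $\lambda>0$. For $z\in c_{00}$, put
$$t_k:=|z_k|,\qquad a_k:=t_k^s,\qquad T_k:=\sum_{i\ge k}a_i,$$
$$\psi_k:=\frac{a_kt_k}{t_k+\lambda T_k},\qquad v_k:=\frac{\lambda a_kt_k}{(t_k+\lambda T_k)^2},\qquad V_k:=\sum_{i\le k}v_i,$$
with $\psi_k=v_k=0$ when $t_k=0$, and $V_0=0$.

**Lemma 5.2.** *There is a constant $M$, depending only on $s>1$, such that for every $\lambda>0$ the function*
$$\Psi_\lambda(z):=M\sum_ka_k-\sum_{k\le l}v_k\psi_l$$
*is convex on $c_{00}$, satisfies $0\le\Psi_\lambda(z)\le M\|z\|_s^s$, and obeys*
$$\Psi_\lambda(z)-\Psi_\lambda(P_kz)\ge T_k\big(1+\tfrac14V_{k-1}^2\big)\qquad(k\ge1).\tag{7}$$

*Proof.* Fix $n$ and consider vectors supported in $\{1,\dots,n\}$. Since $\psi_k\le t_k^s$ and $v_k\le\lambda t_k^{s-1}$, all the quantities above are continuous in $z$. We may therefore work with $t_1,\dots,t_n>0$. Regard $Q:=\sum_{k\le l}v_k\psi_l$ as a function of $(a_1,\dots,a_n)$. From $\psi_l\le a_l$ and $v_kT_k\le a_k$ we get
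$$\sum_{l\ge k}v_k\psi_l\le a_k,\qquad\sum_{k\le l}v_k\psi_l\le V_la_l,\tag{8}$$
where $k$ is fixed in the first sum and $l$ in the second.

*First derivatives.* View $\psi_k$ and $v_k$ as functions of two independent variables $a_k$ and $T_k$, with $t_k=a_k^{1/s}$. Then
$$\frac{\partial\psi_k}{\partial a_k}\le\frac{2\psi_k}{a_k},\qquad\frac{\partial v_k}{\partial a_k}\le\frac{2v_k}{a_k},\qquad\frac{\partial\psi_k}{\partial T_k}=-v_k,\qquad\frac{\partial v_k}{\partial T_k}\le0.$$
The variable $a_i$ occurs in $T_k$ exactly when $k\le i$. The chain rule and (8) give
$$\frac{\partial Q}{\partial a_i}\le2(1+V_i)-\sum_{k\le l\le i}v_kv_l\le2(1+V_i)-\tfrac12V_i^2.\tag{9}$$

*Second derivatives.* Replace each $a_k$ by $a_k(1+\tau\xi_k)$, where $\xi\in\mathbb R^n$. Then $T_k$ becomes $T_k(1+\tau\bar\xi_k)$, with
$$\bar\xi_k:=\frac1{T_k}\sum_{i\ge k}a_i\xi_i.$$
The quantities $\psi_k$ and $v_k$ are multiplied by
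$$\frac{(1+\tau\xi_k)^{1+1/s}}{\big[\theta_k(1+\tau\xi_k)^{1/s}+(1-\theta_k)(1+\tau\bar\xi_k)\big]^{j}},\qquad\theta_k:=\frac{t_k}{t_k+\lambda T_k}\in[0,1],$$
with $j=1$ and $j=2$, respectively. At $\tau=0$, the first derivative of this factor is $O(|\xi_k|+|\bar\xi_k|)$ and the second is $O(\xi_k^2+\bar\xi_k^2)$, with absolute constants. Let $Q''$ be the second derivative of $Q$ at $\tau=0$. By (8),
$$|Q''|\le C_1\sum_{k\le l}v_k\psi_l\big(\xi_k^2+\bar\xi_k^2+\xi_l^2+\bar\xi_l^2\big)\le C_1\sum_k(1+V_k)a_k\big(\xi_k^2+\bar\xi_k^2\big).$$
Since $V_k$ is nondecreasing in $k$,
$$\sqrt{1+V_k}\,|\bar\xi_k|\le\frac1{T_k}\sum_{i\ge k}a_i\sqrt{1+V_i}\,|\xi_i|.$$
Lemma 2.3 now yields
$$|Q''|\le5C_1\sum_k(1+V_k)a_k\xi_k^2.\tag{10}$$

*Choice of $M$.* Take $M$ so large that, for all $V\ge0$,
$$M-2(1+V)+\tfrac12V^2\ge\max\Big\{1+\tfrac14V^2,\ \frac{5C_1s}{s-1}(1+V)\Big\}.$$
By (9), $\partial\Psi_\lambda/\partial a_k$ is at least the right-hand side evaluated at $V=V_k$.

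*Convexity.* Along the line $\tau\mapsto(t_k(1+\tau\xi_k/s))_k$ we have, at $\tau=0$,
$$a_k'=a_k\xi_k,\qquad a_k''=\frac{s-1}{s}a_k\xi_k^2.$$
The second derivative of $\Psi_\lambda$ along this line is therefore
$$\frac{s-1}{s}\sum_k\frac{\partial\Psi_\lambda}{\partial a_k}\,a_k\xi_k^2-Q'',$$
which is nonnegative by (10) and the choice of $M$. Thus $\Psi_\lambda$ is convex and coordinatewise increasing in $(t_1,\dots,t_n)$. It follows that it is convex in $z$ and that $\Psi_\lambda(z)\ge\Psi_\lambda(0)=0$. The upper bound holds because $Q\ge0$.

*The increment.* Multiply all $a_i$ with $i\ge k$ by a factor increasing from $0$ to $1$. Along this path each $v_l$ with $l<k$ is at least its final value. Hence $\partial\Psi_\lambda/\partial a_i\ge1+\frac14V_{k-1}(z)^2$ for $i\ge k$ throughout, and integration gives (7). □

**Lemma 5.3.** *Let $s>1$ and $\phi:=\sum_{j\ge0}2^{-j}\Psi_{8^j}$. Then $\phi$ is convex on $c_{00}$, $0\le\phi(z)\le2M\|z\|_s^s$, and*
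$$\sum_k\big(|z_k|-\phi(z)+\phi(P_kz)\big)_+^{s-1}\le50\qquad(z\in c_{00}).\tag{11}$$

*Proof.* Only (11) needs proof. Let $I$ be the set of indices $k$ with $t_k>\phi(z)-\phi(P_kz)$. By (7), the sum in (11) is at most $\sum_{k\in I}t_k^{s-1}$, and $t_k>T_k>0$ for $k\in I$. So $I$ is the union of the finite sets
$$I_j:=\{k\in I\mid 8^j\le t_k/T_k<8^{j+1}\},\qquad j\ge0.$$

Fix a nonempty $I_j$ and use the quantities $v_k,V_k$ belonging to $\lambda=8^j$. For $k\in I_j$ we have $\lambda T_k\le t_k$, whence
$$t_k^{s-1}\le\frac{4v_k}{\lambda}\qquad\text{and}\qquad t_k^{s-1}=\frac{a_k}{t_k}\le\frac1\lambda.$$
Let $l$ be the largest element of $I_j$. By (7),
$$8^{j+1}>\frac{t_l}{T_l}>\frac{\phi(z)-\phi(P_lz)}{T_l}\ge\frac{2^{-j}}{4}V_{l-1}^2,$$
so $V_{l-1}<6\cdot4^j$. Consequently,
$$\sum_{k\in I_j}t_k^{s-1}\le\frac{4V_{l-1}+1}{8^j}\le25\cdot2^{-j}.$$
Summing over $j$ proves (11). □

**Theorem 5.1.** *Suppose that one of the following conditions holds:*

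*(i) there are $f_1,f_2,\ldots\in X^*$ with $\|f_i\|=1$ and $\sum_i|f_i(x)|^s<\infty$ for every $x\in X$;*

*(ii) $m\ge4$.*

*Then there is a bounded admissible map from the open unit ball of $X$ to $Y$ which has convex graph, is Lipschitz in the Hausdorff distance, and satisfies $\inf\eta>0$. In particular, it is nowhere Fréchet differentiable.*

*Proof.* (i) If $m\ge2$, let $\phi$ be given by Lemma 5.3. If $m=1$, let $\phi=\|\cdot\|_1$. Let $U$ be the open unit ball of $\ell_s$, and let $(z^n)$ be a sequence in $U\cap c_{00}$ that is dense in $U$. Choose $i_1<i_2<\cdots$ with $i_n$ beyond the supports of $z^1,\dots,z^n$.

Let $g_n$ be a subgradient at $z^n$ of the restriction of $\phi$ to the finite-dimensional space $P_{i_n}c_{00}$. The norms of the $g_n$ are bounded, because $\phi$ is bounded on the ball of radius $2$. Put
$$L_n(z):=\phi(z^n)+\langle g_n,P_{i_n}z-z^n\rangle,\qquad\beta_n(z):=L_n(z)+|z_{i_n}|.$$
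The functions $\beta_n$ are convex, uniformly bounded and uniformly Lipschitz on $U$. Moreover, $L_n(z)\le\phi(P_{i_n}z)$ and $\beta_n(z^n)=\phi(z^n)$.

We choose points $w_n$ in the ball of radius $51$ of $\mathbb R^{m-1}$ so that (5) holds. For $k\ge n$ we have $\beta_k(z^n)\le\phi(z^n)$, so these pairs impose no condition. For $k<n$,
$$\beta_k(z^n)-\beta_n(z^n)\le r_{k,n}^2,\qquad r_{k,n}:=\big(|z^n_{i_k}|-\phi(z^n)+\phi(P_{i_k}z^n)\big)_+^{1/2}.$$
If $m=1$, all $r_{k,n}$ vanish and there is nothing to choose. If $m\ge2$, then $m-1=2(s-1)$, and (11) gives
$$\sum_{k<n}r_{k,n}^{m-1}\le50.$$
By comparison of volumes, the balls with centres $w_k$ and radii $r_{k,n}$, $k<n$, do not cover the ball of radius $51$. Take $w_n$ outside their union. This establishes (5) by induction.

Let $F$ and $u_n$ be given by Lemma 5.1. If $z\pm h\in U$, then (6) and the Lipschitz bounds give
$$\begin{aligned}\sigma(z+h,u_n)&+\sigma(z-h,u_n)-2\sigma(z,u_n)\\&\ge\beta_n(z+h)+\beta_n(z-h)-2\beta_n(z^n)-C\|z-z^n\|_s\\&\ge2|h_{i_n}|-C'\|z-z^n\|_s,\end{aligned}\tag{12}$$
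with constants independent of $n$.

By the closed graph theorem, there is $\kappa>0$ such that $Jx:=(\kappa f_i(x))_i$ defines an operator $J:X\to\ell_s$ of norm at most one. We show that $F\circ J$ is the required map. Let $\|x\|<1$ and $0<t<1-\|x\|$. Choose $h^n\in B_X$ with $f_{i_n}(h^n)\ge1/2$. Apply (12) with $z=Jx$ and $h=tJh^n$, along a subsequence for which $z^n\to Jx$. In view of (1), the map $F\circ J$ satisfies
$$\sup_{h\in B_X}R(x,th)\ge\frac{\kappa t}{\sup_n\|u_n\|}.$$
Hence $\inf\eta>0$.

(ii) We use a Cantor set of the kind underlying Whitney's example [18]. Fix a bijection $\iota:\{0,1\}^3\to\{0,\dots,7\}$. For a sequence $\alpha=(\alpha_j)_{j\ge1}$ in $\{0,1\}^3$, put
$$z^\alpha:=\sum_j8^{-j}\iota(\alpha_j),\qquad w_\alpha:=7\sum_j8^{-j/2}\alpha_j\in\mathbb R^3\subset\mathbb R^{m-1}.$$
The points $z^\alpha$ fill $[0,1]$. If $\alpha$ and $\gamma$ first differ at the index $j$, then
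$$|z^\alpha-z^\gamma|\le8^{1-j},\qquad|w_\alpha-w_\gamma|\ge7\cdot8^{-j/2}\Big(1-\frac1{\sqrt8-1}\Big)\ge3\cdot8^{-j/2}.$$
Thus (5) holds for $\beta_\alpha(z):=|z-z^\alpha|$. Apply Lemma 5.1 on $U=(0,1)$, keeping the indices with $z^\alpha\in U$. By (6) and (1), $R(z,t)\ge c|t|$ whenever $z\pm t\in U$, with a fixed $c>0$. It remains to compose $F$ with $x\mapsto(1+f(x))/2$, where $f\in X^*$ has norm one. □

**Remark 5.1.** Let $X$ be separable and $m\le3$. Applying Lemma 4.2 to a countable dense set of directions, and using (2), we see that every admissible map is Gateaux differentiable into $C(S)$ on a dense $G_\delta$ set. The maps of Theorem 5.1 (i) then have all their directional derivatives at generic points, but the convergence is never uniform in the direction.

## 6 Applications to classical spaces, multipliers and minimizers

**Theorem 6.1.** *Let $\dim Y=m$, let $K\subset Y$ be any pointed closed convex cone, and let $1\le p<\infty$. The Asplund property for $(Y,K)$ holds*

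*(i) for an infinite-dimensional Hilbert space if and only if $m\le2$;*

*(ii) for $L_p[0,1]$ if and only if $m<2\min\{p,2\}-1$;*

*(iii) for $\ell_p$ if and only if $m\le3$ and $m<2p-1$;*

*(iv) for $c_0$ if and only if $m\le3$.*

*Whenever it fails, the conclusion of Theorem 5.1 holds.*

*Proof.* It is known [11, 13] that $\bar\rho_X(t)$ is $O(t^2)$ for a Hilbert space, $O(t^{\min\{p,2\}})$ for $L_p[0,1]$, and $O(t^p)$ for $\ell_p$. For $c_0$ it vanishes when $t\le1$. Theorem 4.1 therefore gives all the "if" parts.

For the converses, Theorem 5.1 (ii) covers $m\ge4$. In the remaining cases we apply Theorem 5.1 (i) with the following functionals.

- In a Hilbert space with $s\ge2$, take an orthonormal sequence.
- In $\ell_p$ with $p\le s$, take the coordinate functionals.
- In $L_p$ with $p\le s$, take $f_i(x)=|E_i|^{1/p-1}\int_{E_i}x$ for disjoint intervals $E_i$. Hölder's inequality gives $\sum_i|f_i(x)|^p\le\|x\|_p^p$.
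- In $L_p$ with $p>s\ge2$, take the Rademacher functions and use Bessel's inequality. □

These results also describe the stability of multipliers. Put $\Lambda(x,u):=\partial\sigma(\cdot,u)(x)$. If $y\in F(x)$ minimizes $\langle u,\cdot\rangle$ on $F(x)$, then $x^*\in\Lambda(x,u)$ means that
$$\langle x^*,x'-x\rangle\le\langle u,y'-y\rangle\qquad\text{for all }(x',y')\in\operatorname{gr}F.$$
So, for a map with convex graph, $\Lambda(x,u)$ is the coderivative $D^*F(x,y)(u)$ used in [7, Sect. 4]. It is the set of multipliers of the weighted-sum problem with weight $u$ and parameter $x$. The next statement is the usual Šmulyan criterion (see [15]) with the weight as a parameter, followed by the resulting Fermat rule.

**Proposition 6.1.** *Let $F$ be admissible and $x\in\Omega$.*

*(i) $F$ is Fréchet differentiable at $x$ if and only if for every $u\in S$ there is $p_u\in X^*$ such that*
$$x_n\to x,\quad S\ni u_n\to u,\quad x_n^*\in\Lambda(x_n,u_n)\quad\Longrightarrow\quad\|x_n^*-p_u\|\to0.$$

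*(ii) Suppose that this holds and that $\operatorname{int}K\ne\emptyset$. There is no $x'\in\Omega$ with $F(x)\subset F(x')+\operatorname{int}K$ if and only if $0$ lies in the norm-closed convex hull of $\{p_u\mid u\in S\}$.*

*Proof.* (i) If $F$ is differentiable, then (2) and the local Lipschitz property of $\sigma$ give, for small $t>0$ and large $n$,
$$t\|x_n^*-p_u\|\le\sup_{h\in B_X}R(x,th)+C\big(\|x_n-x\|+\|u_n-u\|\big).$$
Let $n\to\infty$ and then $t\downarrow0$.

If $F$ is not differentiable, there are $\varepsilon>0$ and nonzero $h_n\to0$ with $R(x,h_n)\ge\varepsilon\|h_n\|$. We may assume that the maximizers $u_n$ in (1) converge. For $x_{n,\pm}^*\in\Lambda(x\pm h_n,u_n)$ we have $R(x,h_n)\le\langle x_{n,+}^*-x_{n,-}^*,h_n\rangle$. So these two sequences cannot have a common limit.

(ii) The inclusion means that $\sigma(x',u)<\sigma(x,u)$ for all $u\in S$. If it holds, then $\langle p_u,x'-x\rangle\le-\delta$ on $S$ for some $\delta>0$, and $0$ is not in the closed convex hull. Conversely, this hull is norm compact by (i), and hence weak* compact. If it omits $0$, there is $h\in X$ with $\langle p_u,h\rangle\le-1$ on $S$. By (2), $x'=x+th$ satisfies the inclusion for small $t>0$. □

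**Remark 6.1.** Let the parameter range over an open convex subset of an infinite-dimensional Hilbert space. For every admissible map with two objectives, a generic parameter has unique and norm-stable multipliers for all weights at once. With three objectives, there is a Lipschitz map with convex graph for which every parameter has a weight with unstable multipliers.

## References

[1] Asplund, E.: Fréchet differentiability of convex functions. *Acta Math.* 121, 31-47 (1968).

[2] Baier, R., Eichfelder, G., Gerlach, T.: *Optimality Conditions for Set Optimization Using a Directional Derivative Based on Generalized Steiner Sets*, Preprint M 19/09, Technische Universität Ilmenau, 2019.

[3] Banks, H. T., Jacobs, M. Q.: A differential calculus for multifunctions. *J. Math. Anal. Appl.* 29, 246-272 (1970).

[4] Bates, S. M.: Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 279-283 (1993).

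[5] Borwein, J. M.: Generic differentiability of order-bounded convex operators. *J. Austral. Math. Soc. Ser. B* 28, 22-29 (1986).

[6] Daniilidis, A., Quincampoix, M.: Extending Rademacher theorem to set-valued maps. arXiv:2212.06690 (2022).

[7] Ha, T. X. D.: *A Hausdorff-type Distance, a Directional Derivative of a Set-valued Map and Applications in Set Optimization*, manuscript, April 24, 2017.

[8] Hamel, A., Schrage, C.: Directional derivatives, subdifferentials and optimality conditions for set-valued convex functions. *Pac. J. Optim.* 10, 667-689 (2014).

[9] Hardy, G. H., Littlewood, J. E., Pólya, G.: *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[10] Jahn, J.: Directional derivatives in set optimization with the set less order relation. *Taiwanese J. Math.* 19, 737-757 (2015).

[11] Johnson, W. B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. *Proc. London Math. Soc.* 84, 711-746 (2002).

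[12] Kuroiwa, D.: On derivatives and convexity of set-valued maps and optimality conditions in set optimization. *J. Nonlinear Convex Anal.* 10, 41-50 (2009).

[13] Lindenstrauss, J., Preiss, D., Tišer, J.: *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton University Press, 2012.

[14] Pavlica, D., Zajíček, L.: On the directions of segments and r-dimensional balls on a convex surface. *J. Convex Anal.* 14, 149-167 (2007).

[15] Phelps, R. R.: *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.

[16] Rådström, H.: An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* 3, 165-169 (1952).

[17] Stein, E. M.: *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] Whitney, H.: A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514-517 (1935).
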